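# LIMITS TO ORACLE ESTIMATION IN MISSPECIFIED GENERALIZED ADDITIVE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

We find minimax exponents for pointwise estimation of one component of the best generalized additive approximation to a regression function, where fit is measured by a smooth linear exponential family criterion. The regression function and design density have smoothness $s\ge1$ on a cube, and the density is bounded below. The parameter space is bounded, and the criterion grows quadratically in the component of interest. An oracle that knows the other components attains the rate $n^{-\gamma}$, $\gamma=s/(2s+1)$. With two covariates this rate is always feasible. With three or more, and large enough constants in the definition of the class, the best feasible exponent is $\gamma$, $\gamma/2$, or $\gamma^2$, according to an explicit condition on the criterion. The last lower bound uses a tail monotonicity condition and is sharp up to a logarithmic factor. For least squares with $s=2$, the identity, logarithmic, and logit links give exponents $2/5$, $1/5$, and $4/25$.

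## 1. INTRODUCTION

Additive models are often fitted as interpretable approximations, with no strong belief that they are true. It is therefore useful to know whether their statistical advantages survive misspecification.

Let $\{(X_i,Y_i)\}_{i=1}^n$ be a random sample with $X\in[0,1]^d$, $d\ge2$, and let $m(x)=E(Y|X=x)$. The generalized additive model with known link $G$ is

$$G\{m(x)\}=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha).\tag{1}$$

Linton (2000) uses the pseudo-likelihoods of Gourieroux, Monfort, and Trognon (1984) to define an oracle estimator of $m_1$, for which the other components are known. He shows that, given a suitable pilot estimator, a two-step procedure matches it. Horowitz and Mammen (2004) obtain an oracle property in every dimension for least squares with a link. Yu, Park, and Mammen (2008) do so for smooth backfitting with a strictly concave quasi-likelihood. For the identity link, see Horowitz, Klemelä, and Mammen (2006) and Wahl (2014).

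Linton's concluding section suggests that, when (1) fails, the oracle estimator targets a Kullback–Leibler minimizer and that the distribution and efficiency theory carry over. His criteria need not be concave. Stone (1986) had obtained the one-dimensional rate for the best additive approximation under concavity. We ask whether the oracle rate remains feasible without it.

We assume that $m$ and the design density have smoothness $s\ge1$ and that the density is bounded below. We also assume that the best approximation is interior to a bounded parameter space and that its first component is strongly identified. The oracle rate is then $n^{-s/(2s+1)}$ for every smooth criterion. For $s=2$ and sufficiently large class constants, the minimax rates for some familiar criteria are as follows.

| Criterion and link | Oracle | Feasible, $d=2$ | Feasible, $d\ge3$ |
|---|---|---|---|
| Canonical links; probit likelihood | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
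| Least squares, logarithmic link | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-1/5}$ |
| Least squares, logit or probit link | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-4/25}$, up to logarithms |

It is known in learning theory that nearly tied best approximations slow down learning (Lee, Bartlett, and Williamson, 1998; see also Marsden, Duchi, and Valiant, 2021). Our middle rate builds on that idea. Barber and Samworth (2021) show that misspecification slows estimation of log-concave projections. Our slowest rate needs a continuum of ties that can be broken independently without moving the other components. Constructing such ties is the main step of the paper, and ruling them out is the key to the case $d=2$. Once they are available, we use moment matching as in Lepski, Nemirovski, and Spokoiny (1999), with Chebyshev priors of the kind used by Wu and Yang (2019).

Section 2 gives the upper bounds, and Section 3 gives the lower bounds and examples. Assumptions and proofs are in the Appendix.

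We write $\|\cdot\|$ for the Lebesgue $L_2$ norm, and $c,C$ for positive constants whose values may change. An additive function is written $\eta=\bar\eta+\sum_\alpha\eta_\alpha$ with $\int\eta_\alpha=0$, and $\eta_{-\alpha}=\eta-\eta_\alpha=\int\eta\,dx_\alpha$. Thus $\|\eta_{-\alpha}\|_\infty\le\|\eta\|_\infty$ and $\|\eta_\alpha\|_\infty\le2\|\eta\|_\infty$.

## 2. PSEUDO-TRUE COMPONENTS IN THE LINEAR EXPONENTIAL FAMILY

### 2.1. Infeasible Procedures

Let $F=G^{-1}$ map $\mathbb R$ onto an open interval $\mathcal M$. Let $V$ be the variance function of the working family, and put $k=F'/V(F)$. The Kullback–Leibler loss is

$$\rho(y,t)=\int_{G(y)}^t\{F(u)-y\}k(u)\,du,\qquad y\in\mathcal M.$$

Primes on $\rho$, and on functions derived from it, refer to $t$. With $p$ the density of $X$, let

$$R(\eta)=\int\rho\{m(x),\eta(x)\}p(x)\,dx,\qquad \mathcal H=\{\eta\text{ additive}:\|\eta\|_\infty\le4B\}.$$

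We suppose that there is an additive $\eta^*$ with $\|\eta^*\|_\infty\le B$ whose first component $m_1=\eta_1^*$ satisfies

$$R(\eta)-R(\eta^*)\ge\Lambda^{-1}\|\eta_1-m_1\|^2\qquad\text{for all }\eta\in\mathcal H.\tag{2}$$

This says that the target is a well-separated minimizer of the profiled criterion. For a minimizer bounded by $B$, it holds automatically, with some constant, if (1) is true or if $\rho$ is convex in $t$.

Let $\mathcal P=\mathcal P(s,B,\Lambda)$ be the class of distributions satisfying (2) and the smoothness conditions in Assumption B. By Lemma 1, $m_1$ has a continuous version. We estimate its value at a fixed $x_1^0\in(0,1)$. Throughout, $\gamma=s/(2s+1)$.

Let $\Pi_J$ denote both the orthogonal projection on piecewise polynomials of degree $\lceil s\rceil$ over $J$ equal subintervals of $[0,1]$ and its kernel. Take $J=\lceil n^{1/(2s+1)}\rceil$, and estimate $\mu_0=p$ and $\mu_1=mp$ by

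$$\hat\mu_j(x)=\frac1n\sum_{i=1}^nY_i^j\prod_{\alpha=1}^d\Pi_J(x_\alpha,X_{\alpha i}),\qquad j=0,1.$$

Choose $L_0,L_1$ with $L_0'=Fk$ and $L_1'=-k$, and put $\hat\Phi(x,t)=\hat\mu_0(x)L_0(t)+\hat\mu_1(x)L_1(t)$. For a function $r$ of the remaining covariates $x_{-1}$, define¹

$$\hat t(r)=\arg\min_{|t|\le2B}\int\hat\Phi\{(x_1^0,x_{-1}),t+r(x_{-1})\}\,dx_{-1}.\tag{3}$$

The oracle estimator is $\hat t(\eta_{-1}^*)$.

**THEOREM 1.** *Under Assumption A1, $\sup_{\mathcal P}E|\hat t(\eta_{-1}^*)-m_1(x_1^0)|\le Cn^{-\gamma}$.*

### 2.2. Feasible Procedures

Define the feasible minimax risk

$$\mathcal R_n=\inf_{\hat m}\sup_{\mathcal P}E|\hat m-m_1(x_1^0)|,$$

where the infimum is over all functions of the sample. Its order depends on which constants $\kappa$ satisfy

$$\rho''(y,t)\ge\kappa\rho'(y,t)\qquad\text{for all }y\in\mathcal M,\ t\in\mathbb R.\tag{4}$$

We say that the criterion is of

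- *type I* if (4) holds with $\kappa=0$;
- *type II* if (4) holds for some $\kappa$ but not for $\kappa=0$;
- *type III* if (4) holds for no $\kappa$.

Type I means that the pseudo-likelihood is concave. For $\kappa\ne0$, (4) says that the loss is convex as a function of $e^{\kappa t}$. It is a form of the signed-ratio condition of Quah and Strulovici (2012), applied to translates of the score.

**THEOREM 2.** *Suppose that Assumption A1 holds.*

(i) *If $d=2$, or if the criterion is of type I, then $\mathcal R_n\le Cn^{-\gamma}$.*

(ii) *If the criterion is of type II, then $\mathcal R_n\le Cn^{-\gamma/2}$.*

(iii) *In all cases, $\mathcal R_n\le Cn^{-\gamma^2}$.*

The estimator in (i) substitutes a pilot in (3), following Linton's two-step principle. Those in (ii) and (iii) smooth the first component of a global fit.

**Remark 1.** No smoothness of the pseudo-true components is assumed. Under (4) they inherit the smoothness of $m$ and $p$. For type III criteria the nuisance components can jump. When $d=2$ we show that their total variation is nevertheless uniformly bounded. The argument is that too many near ties would contradict optimality, as in the Coulomb gap argument of Efros and Shklovskii (1975).

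## 3. LOWER BOUNDS

### 3.1. Asymptotics

**THEOREM 3.** *Suppose that Assumption A1 holds. There are $B_0$ and $\Lambda_0(B)$ such that, for $B\ge B_0$, $\Lambda\ge\Lambda_0(B)$, and all large $n$, the following hold.*

(i) *$\mathcal R_n\ge cn^{-\gamma}$, and this remains true when $\eta_{-1}^*$ is known.*

(ii) *If $d\ge3$ and the criterion is of type II, then $\mathcal R_n\ge cn^{-\gamma/2}$.*

(iii) *If $d\ge3$, the criterion is of type III, and Assumption A2 holds, then*

$$\mathcal R_n\ge cn^{-\gamma^2}(\log n)^{-3\gamma}.$$

*These bounds hold on the subclass in which $R$ has a unique minimizer in $\mathcal H$ and $Y$ takes two values. When $\mathcal M=(0,1)$, the two values can be $0$ and $1$.*

Under Assumption A and for such $B$ and $\Lambda$, the oracle rate is therefore uniformly attainable if and only if $d=2$ or the pseudo-likelihood is concave.

**Remark 2.** The exponents have a common interpretation. If the criterion can be minimized to accuracy $\epsilon$, then (2) leaves room for an error in $m_1$ of width $h$ and height $h^s$, where $h^{2s+1}=\epsilon$. This height is $\epsilon^\gamma$. Choosing between two competing fits allows $\epsilon=n^{-1/2}$. Making a separate choice at each value of a nuisance covariate is itself a nonparametric problem and allows only $\epsilon\approx n^{-\gamma}$.

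### 3.2. Examples

**Example 1 (multiplicative regression)**

Let $F(t)=e^t$ and $V(y)=y^\nu$. Then $\rho'=e^{(2-\nu)t}-ye^{(1-\nu)t}$, so (4) holds exactly when $1-\nu\le\kappa\le2-\nu$. The Poisson and gamma criteria are of type I. Least squares and the inverse Gaussian criterion are of type II.

**Example 2 (binary response)**

The logit and probit likelihoods are concave and so are of type I. Least squares with either link has the bounded loss $\{F(t)-y\}^2/2$. Inequality (4) would make the loss convex on one side of its minimum, and hence unbounded. These least squares criteria are therefore of type III. Assumption A2 holds because $k=F'$ has monotone tails.

## 4. CONCLUDING REMARKS

Under (1), the working family affects the asymptotic variance but not the rate. Without (1), it determines both the target and the rate at which that target can be learned.

Our results concern rates and not efficiency constants, and a logarithmic gap remains for type III. The least favorable distributions change with $n$. Their nuisance components are unique but weakly separated, while the target is uniformly well separated. We make no claim about rates at a fixed distribution or about the cost of computing the estimators.

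## NOTES

1. All sample minimizers may be taken to be measurable $1/n$-approximate minimizers over countable dense subsets. This changes none of the bounds. The estimators may depend on $s$, $B$, and $\Lambda$.

## APPENDIX

**Assumption A.**

1. $F$ and $k$ are infinitely differentiable on $\mathbb R$, with $F'>0$ and $k>0$.
2. $k$ is monotone on a neighborhood of $+\infty$ and on a neighborhood of $-\infty$.

**Assumption B.** Here $s\ge1$.

1. The Hölder $C^s$ norms of $m$ and $p$ on $[0,1]^d$ are at most $\Lambda$. For integer $s$, this refers to Lipschitz derivatives of order $s-1$.
2. $p\ge1/\Lambda$, $|G(m)|\le\Lambda$, and $E(Y^4|X)\le\Lambda$.
3. Condition (2) holds for an additive $\eta^*$ with $\|\eta^*\|_\infty\le B$.

For $u,t$ in bounded sets,

$$\rho\{F(u),u+t\}\asymp t^2,\qquad \rho'\{F(u),u+t\}/t\asymp1.\tag{A.1}$$

The *section* of $R$ at $x_\alpha$ is $q(t)=\int\rho(m,t+\eta_{-\alpha})p\,dx_{-\alpha}$. If $\eta$ minimizes $R$, then for almost every $x_\alpha$ the value $\eta_\alpha(x_\alpha)$ minimizes the section over the values that the parameter space allows.

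When (4) holds it is strict. Indeed, $\rho''-\kappa\rho'$ is affine in $y$, nonnegative on the open interval $\mathcal M$, and positive at $y=F(t)$. Hence, under (4),

$$(e^{-\kappa t}q')'\ge c\quad\text{on bounded sets}.\tag{A.2}$$

Every section then has exactly one stationary point and grows quadratically about it on bounded sets. By implicit differentiation, this point is a $C^s$ function of $x_\alpha$ with bounded norm.

**LEMMA 1.** *The following hold uniformly over $\mathcal P$.*

(i) *$m_1$ has a version with bounded $C^s$ norm. The sections of $\eta^*$ at $x_1$ satisfy*

$$q(x_1,t)-q\{x_1,m_1(x_1)\}\ge\Lambda^{-1}\{t-m_1(x_1)\}^2,\qquad |t|\le3B.\tag{A.3}$$

(ii) *Let $d=2$, $z=x_2$, and $g^*=\eta^*_{-1}$. Define*

$$e(z,t)=\int\{\rho(m,m_1+t)-\rho(m,\eta^*)\}p\,dx_1,\qquad \mathcal E(g)=\int e\{z,g(z)\}\,dz.$$

*Then, for $\|g\|_\infty\le B$ and additive $\eta$ with $\|\eta\|_\infty\le B$,*

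$$\mathcal E(g)\ge c\|g-g^*\|_1^2,\tag{A.4}$$

$$R(\eta)-R(\eta^*)\ge c\{\|\eta_1-m_1\|^2+\mathcal E(\eta_{-1})\}.\tag{A.5}$$

(iii) *If $d=2$ or (4) holds, every $\eta_\alpha^*$ has a version with total variation at most a constant $C_1$.*

**Proof of Lemma 1.** (i) In (2), replace $m_1$ by $t$ on a short interval, divide by its length, and let it shrink. The effect of recentering is of second order in the length. This gives (A.3) for almost every $x_1$, first for rational $t$ and then for all $t$.

Apply (A.3) at two such points $x,x'$ and add. Because $q'$ is Lipschitz in $x_1$,

$$|m_1(x)-m_1(x')|^2\le C|x-x'|\,|m_1(x)-m_1(x')|.$$

Thus $m_1$ has a Lipschitz version, for which (A.3) holds everywhere. At $t=m_1(x_1)$ we have $q'=0$ and $q''\ge2/\Lambda$. Implicit differentiation gives the $C^s$ bound.

(ii) Let

$$S_g(x_1)=\int\{\rho'(m,m_1+g)-\rho'(m,\eta^*)\}p\,dz.$$

The second term integrates to zero by stationarity. For large $C$, the function $m_1+g-S_g/C$ belongs to $\mathcal H$. By Taylor expansion its excess loss is at most $\mathcal E(g)-c\|S_g\|^2$. Therefore $\mathcal E(g)\ge c\|S_g\|^2$.

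For almost every $z$, stationarity also gives $\int\rho'(m,\eta^*)p\,dx_1=0$. By continuity in $x_1$, there is a point $x_1(z)$ where $m=F(\eta^*)$; take the smallest. At that point (A.1) gives

$$\{\rho'(m,\eta^*+u)-\rho'(m,\eta^*)\}/u\ge c,\qquad 0<|u|\le2B.$$

The left side is uniformly Lipschitz in $x_1$. The bound therefore holds, with $c/2$, within a fixed distance of $x_1(z)$.

Partition $[0,1]$ into a fixed number of equal intervals shorter than this distance. Classify $z$ by the interval containing $x_1(z)$ and by the sign of $g-g^*$. One class $Z$ carries a fixed fraction of $\|g-g^*\|_1$. Let $g_Z$ equal $g$ on $Z$ and $g^*$ elsewhere. Then $|S_{g_Z}|\ge c\|g-g^*\|_1$ on the corresponding interval. Since $e\ge0$, we have $\mathcal E(g)\ge\mathcal E(g_Z)\ge c\|S_{g_Z}\|^2$, which proves (A.4).

For $g=\eta_{-1}$, boundedness of $\rho''$ gives

$$R(\eta)\ge R(\eta_1+g^*)+\mathcal E(g)-C\|\eta_1-m_1\|\,\|g-g^*\|_1.$$

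By (A.4), the right side is at least $R(\eta^*)+\mathcal E(g)/2-C\|\eta_1-m_1\|^2$. Together with (2), this proves (A.5).

(iii) Under (4), use (A.2). For $d=2$, the Lipschitz property of $m$ and $p$ gives

$$e\{z,g^*(z+h)\}+e\{z+h,g^*(z)\}\le Ch|g^*(z+h)-g^*(z)|.$$

Both terms on the left are nonnegative. Apply (A.4) with $g(z)=g^*(z+h)$ on $[0,1-h]$ and $g=g^*$ elsewhere. We obtain $\int_0^{1-h}|g^*(z+h)-g^*(z)|\,dz\le Ch$ for every $h$, which is the bounded variation property. ∎

Let $\mathcal G$ be the convex set of additive functions bounded by $B$ whose components are right-continuous with variation at most $C_1$. Put $\Phi=\mu_0L_0+\mu_1L_1$ and

$$\bar R(\eta)=\int\Phi(x,\eta)\,dx,\qquad \hat R(\eta)=\int\hat\Phi(x,\eta)\,dx,$$

$$\tilde R(\eta)=\frac1n\sum_i[L_0\{\eta(X_i)\}+Y_iL_1\{\eta(X_i)\}].$$

Then $\bar R-R$ does not depend on $\eta$. Define also

$$\zeta_\alpha(x_\alpha)=\sup_{|t|\le2B,\ \eta\in\mathcal G}\left|\int(\hat\Phi'-\Phi')(x,t+\eta_{-\alpha})\,dx_{-\alpha}\right|.$$

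**LEMMA 2.** *Uniformly over $\mathcal P$ and $x_\alpha$,*

$$E\sup_{\mathcal H}|\hat R-\bar R|\le Cn^{-\gamma},\qquad E\sup_{\mathcal G}|\tilde R-\bar R|\le Cn^{-1/2},\qquad E\zeta_\alpha^4(x_\alpha)\le Cn^{-4\gamma}.$$

*The last bound also holds if $\mathcal G$ is replaced by a single element of $\mathcal H$.*

**Proof of Lemma 2.** We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a measurable class with envelope $U$ and uniform entropy integral $\mathcal J$, it gives

$$E\sup_f|\sqrt n(P_n-P)f|^l\le C_l\mathcal J^lE(P_nU^2)^{l/2},\qquad l\ge1.$$

The bias of $\hat\mu_j$ is uniformly $O(J^{-s})=O(n^{-\gamma})$, so only the centered terms need attention.

On a bounded interval, each $L_j$ and $L_j'$ is the Fourier transform of a rapidly decreasing function. It suffices to replace it by $e^{i\omega t}$ and prove bounds that grow polynomially in $|\omega|$. An additive argument then produces a product of factors $f_\alpha=e^{i\omega\eta_\alpha}$.

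For the first bound, the functions averaged are $Y^j\prod_\alpha(\Pi_Jf_\alpha)(X_\alpha)$. Each factor lies in a sup-norm ball of fixed radius in a space of dimension $O(J)$. Hence $\mathcal J\le C\sqrt J$, with envelope $C(1+|Y|)$, and the bound is $C\sqrt{J/n}$.

For the second, each $f_\alpha$ is a mixture of interval indicators with total mass at most $C(1+|\omega|)$. This reduces the problem to $Y^j$ times indicators of boxes, for which $\mathcal J\le C$.

For the third, $\Pi_J$ increases total variation by at most a constant factor. This is because, on each cell, both the variation of $\Pi_Jf$ and $|\Pi_Jf-f|$ are at most $C$ times the oscillation of $f$ there. The problem thus reduces to $Y^j\Pi_J(x_\alpha,X_\alpha)$ times indicators of boxes, or times one bounded function in the single-element case. Here $EU^2\le CJ$ and $EU^4\le CJ^3$, so $E(P_nU^2)^2\le CJ^2$. The fourth moment is $O(J^2/n^2)$. ∎

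**Proof of Theorem 1.** Let $\hat q$ be the criterion in (3), and let $q$ be the section in (A.3) at $x_1^0$. Comparing $\hat t$ with $m_1(x_1^0)$ in both criteria gives

$$|\hat t-m_1(x_1^0)|\le\Lambda\sup_{|t|\le2B}|\hat q'(t)-q'(t)|.\tag{A.6}$$

Now apply the single-element version of Lemma 2. ∎

**Proof of Theorem 2.** (i) Let $\hat\eta$ minimize $\hat R$ over $\mathcal G$, which contains $\eta^*$ by Lemma 1. By (A.6), the error of $\hat t(\hat\eta_{-1})$ is at most $C\{\zeta_1(x_1^0)+\|\hat\eta_{-1}-\eta_{-1}^*\|_1\}$. It remains to bound the second term.

Write $\hat\eta-\eta^*=\sum_\alpha u_\alpha(x_\alpha)$, with all terms centered except $u_2$. Differentiating $\hat R-\bar R$ along the segment from $\eta^*$ to $\hat\eta$ gives

$$R(\hat\eta)-R(\eta^*)\le\sum_\alpha\int\zeta_\alpha|u_\alpha|.\tag{A.7}$$

For type I, $\rho''\ge c$ on compact sets, so the left side is at least $c\sum_\alpha\|u_\alpha\|^2$. The Cauchy–Schwarz inequality and Lemma 2 finish this case.

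For $d=2$, take $c$ from (A.5) and put

$$e^*(z,\lambda)=\max_{|t|\le B}\{\lambda|t-g^*(z)|-(c/2)e(z,t)\}.$$

This function is nonnegative and nondecreasing in $\lambda\ge0$. Applying (A.4) to a measurable maximizer gives $\int e^*(z,\lambda)\,dz\le C\lambda^2$. From (A.5) and (A.7),

$$(c/2)\mathcal E(\hat\eta_{-1})\le C\|\zeta_1\|^2+\int e^*\{z,\zeta_2(z)\}\,dz.$$

We peel as in Audibert and Tsybakov (2007). Since $\Pr\{\zeta_2(z)>2^{j-1}n^{-\gamma}\}\le C16^{-j}$, the last integral has expectation at most

$$C\sum_{j\ge0}16^{-j}\int e^*(z,2^jn^{-\gamma})\,dz\le Cn^{-2\gamma}.$$

Then (A.4) gives $E\|\hat\eta_{-1}-\eta_{-1}^*\|_1\le Cn^{-\gamma}$.

(ii), (iii) For (ii), let $\hat\eta$ minimize $\tilde R$ over $\mathcal G$ and put $\epsilon=n^{-1/2}$. For (iii), let it minimize $\hat R$ over $\mathcal H$ and put $\epsilon=n^{-\gamma}$. By (2) and Lemmas 1 and 2, $E\|\hat\eta_1-m_1\|^2\le C\epsilon$. With $J'=\lceil\epsilon^{-1/(2s+1)}\rceil$, smoothness of $m_1$ gives

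$$E|(\Pi_{J'}\hat\eta_1)(x_1^0)-m_1(x_1^0)|\le C\{(J')^{-s}+\sqrt{J'\epsilon}\}\le C\epsilon^\gamma.\qquad∎$$

**Conventions for the lower bounds.** A *layer* $[\pi,y]$ consists of a weight function and a mean function. A finite collection of layers defines $p\propto\sum_j\pi_j$ and $m=\sum_j\pi_jy_j/\sum_j\pi_j$. Because $\rho'$ is affine in $y$, the resulting criterion is $\sum_j\int\pi_j\rho(y_j,\eta)$, up to normalization and an additive constant. Negative weights are allowed provided that $p>0$ and $m\in\mathcal M$. We suppress the normalizing constants, which stay bounded above and below as $n\to\infty$.

We let $Y$ take two fixed values strictly enclosing the range of $m$. The density of $(X,Y)$ is then linear in $(p,mp)$ and bounded below. In parts (ii) and (iii) it suffices to treat $d=3$. Further covariates can be independent and uniform, and conditioning on them shows that (2) and uniqueness are preserved.

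Le Cam's bound (Tsybakov, 2009, Theorem 2.2) implies the following. If two distributions have $\chi^2$ distance $O(1/n)$ and their targets differ by $\delta$, the minimax risk is at least $c\delta$.

Finally, put

$$\varphi(u)=\sin^{2\lceil s\rceil+1}(2\pi u)\,1(0\le u\le1),\qquad w_h(x_1)=h^s\varphi\{1/4+(x_1-x_1^0)/h\}.$$

For small $h$, the $C^s$ norm of $w_h$ is bounded, $\int w_h=0$, $w_h(x_1^0)=h^s$, and $\|w_h\|^2\asymp h^{2s+1}$.

**LEMMA 3.** *Let $d=3$, and let $m$ and $p>0$ be continuous. Suppose that $|G(m)|$ and each conditional density of $X_{-\alpha}$ given $X_\alpha$ are at most $M$. Let $B\ge7(M+1)$, and let $\mathcal H'\supset\mathcal H$ consist of sums of three univariate functions, each bounded by $8B$.*

*Then $R$ attains its minimum on $\mathcal H'$. There is $\delta>0$, depending only on $M$, $B$, and the criterion, such that any minimizer within $L_2$ distance $\delta$ of an additive function bounded by $M$ is bounded by $B$.*

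**Proof of Lemma 3.** Replace each univariate function by a probability measure on $[0,1]\times[-8B,8B]$ with uniform first marginal. The criterion extends to a weakly continuous function on a compact set of triples, affine in each measure. At a minimizing triple, replace the measures one at a time by measurable pointwise minimizers. This proves existence.

Under the closeness condition, $|\eta_{-\alpha}|\le M+1$ outside a set of conditional probability at most $M\delta^2$. For small $\delta$, every section derivative therefore has the sign of $t$ when $2M+2\le|t|\le16B$. Almost everywhere, $\eta_\alpha(x_\alpha)$ minimizes its section over a subinterval of $[-16B,16B]$ containing zero. Hence $|\eta_\alpha|\le2M+2$. Also $|\bar\eta|\le M+1$. ∎

**Proof of Theorem 3(i).** Take $p=1$ and $m=F(\pm w_h)$, with $h=n^{-1/(2s+1)}$. Both distributions satisfy (2) by (A.1), and both have $\eta_{-1}^*=0$. Apply Le Cam's bound. ∎

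**Proof of Theorem 3(ii).** Choose $(y_0,t_0)$ with $\rho''(y_0,t_0)<0$, and let

$$\phi(t)=\rho(y_0,t_0+t)+\rho(y_0,t_0-t).$$

Its set $\mathcal T$ of minimizers is nonempty and compact, and it excludes zero. On $\mathcal T$,

$$|k(t_0+t)-k(t_0-t)|\ge c.\tag{A.8}$$

Indeed, equality of the two values of $k$, together with $\phi'(t)=0$, would give $F(t_0+t)=F(t_0-t)$.

*A symmetric distribution.* Let $\chi$ be smooth, take values in $[0,1]$, and equal $1(z>1/2)$ outside an interval of length $N^{-2}$. Put

$$b=\chi(x_2)\{1-\chi(x_3)\}+\chi(x_3)\{1-\chi(x_2)\},\qquad \xi=\chi(x_2)-\chi(x_3).$$

Take the layers $[N(1-b),F(t_0)]$ and $[b,y_0]$. Add $w\xi$ to the unnormalized $mp$, where $w=w_h$ and $h^{2s+1}=n^{-1/2}$. This adds $\int w\xi L_1(\eta)$ to $R$. The distribution is unchanged if we interchange $x_2$ and $x_3$ and at the same time reflect $x_1$ within the support of $w$.

Let $\eta^*$ minimize $R$ over $\mathcal H'$, and put $r_t=t_0+t\{1(x_2>1/2)-1(x_3>1/2)\}$. We have $R(r_t)=\phi(t)/4+O(N^{-1})+o(1)$. Comparison with $r_t$ shows that $\eta^*-t_0$ has $L_2$ norm $O(N^{-1/2})$ on the two blocks where $x_2$ and $x_3$ lie on the same side of $1/2$.

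The orthogonal additive decomposition on each block then shows that $\|\eta^*-r_t\|=O(N^{-1/2})$ for some bounded $t$. The loss on the other two blocks gives $\phi(t)\le\min\phi+O(N^{-1/2})+o(1)$. Thus, for any $\delta>0$, we can fix $N$ so large that, for large $n$,

$$\|\eta^*-r_t\|\le\delta\quad\text{for some }t\in\mathcal T.\tag{A.9}$$

Lemma 3 applies with $M$ independent of $N$ and $B$. So $\|\eta^*\|_\infty\le B$, and (A.2) bounds its $C^s$ norm uniformly in $n$. Its image $\eta^{**}$ under the symmetry is another minimizer with the same properties.

*Separation.* For additive $r(x_2,x_3)$ bounded by $4B$, let $\theta(\lambda,r)$ minimize the section at a point $x_1$ where $w=\lambda$. Then $|\theta|\le4B+M$ and

$$\frac{\partial\theta}{\partial\lambda}=\frac{\int\xi\,k(\theta+r)\,dx_2\,dx_3}{q''(\theta)},\qquad q''(\theta)\asymp1.$$

By (A.2), both $\theta$ and this derivative are Lipschitz in $r$ for the $L_2$ norm.

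Put $r^*=\eta_{-1}^*$. Then $\eta_1^*=\theta(w,r^*)$ and $\eta_1^{**}=\theta(-w,r^*)$. Since $\int\eta_1^*=0$, we have $\theta(\lambda,r^*)=O(h^s)$ for $|\lambda|\le h^s$. By (A.9), the numerator of the derivative at $r^*$ is

$$\tfrac14\{k(t_0+t)-k(t_0-t)\}+O(\delta+N^{-2})+o(1).$$

For small $\delta$ and large $N$, (A.8) now gives $|\eta_1^*(x_1^0)-\eta_1^{**}(x_1^0)|\ge ch^s$.

*Identification.* Let $\eta\in\mathcal H$ and $r=\eta_{-1}$. Since $\theta(w,r)+r\in\mathcal H'$, (A.2) gives $R(\eta)-R(\eta^*)\ge c\|\eta_1-\theta(w,r)\|^2$. Moreover, $\theta(w,r)-\theta(w,r^*)$ differs from the constant $\theta(0,r)-\theta(0,r^*)$ by at most $C|w|\,\|r-r^*\|$. Because $\eta_1-\eta_1^*$ is centered,

$$\|\eta_1-\eta_1^*\|^2\le C\{R(\eta)-R(\eta^*)\}+Cn^{-1/2}\|\eta-\eta^*\|^2.$$

Now add the layer $[n^{-1/2},F(\eta^*)]$. By (A.1), the new criterion has unique minimizer $\eta^*$ and satisfies (2). Using $\eta^{**}$ instead gives a second distribution in $\mathcal P$. The two densities differ uniformly by $O(n^{-1/2})$, so Le Cam's bound gives $\mathcal R_n\ge ch^s=cn^{-\gamma/2}$. ∎

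Part (iii) needs two more lemmas. A *mixture* is a finite sum $\sum_j\pi_j\rho(y_j,u_j+t)$ with positive weights. Every mixture decreases far to the left and increases far to the right.

**LEMMA 4.** *For a type III criterion there is a mixture with exactly two global minimizers and positive second derivative at both. One of its terms vanishes at one of these minimizers.*

**Proof of Lemma 4.** We have $\rho''>0$ wherever $\rho'=0$. Failure of (4) for every $\kappa$ therefore means that

$$\inf_{\rho'>0}\rho''/\rho'<\sup_{\rho'<0}\rho''/\rho'.$$

Choose two points $(y_j,u_j)$ witnessing this inequality, with weights $1/|\rho'(y_j,u_j)|$. Their mixture has zero first derivative and negative second derivative at $t=0$. It thus has local minimizers on both sides of zero, and this persists under small perturbations.

Let $\psi_a(t)=\rho\{F(0),t-a\}$, which vanishes only at $a$. Add a small multiple of $\psi_a$, with $a$ a global minimizer. The resulting mixture $f$ has a unique global minimizer and another local minimizer $b$.

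The number $\lambda_*=\max_{t\ne b}\{f(b)-f(t)\}/\psi_b(t)$ is finite, positive, and attained. Put $f_\lambda=f+\lambda\psi_b$. Then $f_{\lambda_*}$ is minimized at $b$ and at some other point, and $f_{\lambda_*}''>0$ on a neighborhood of a closed interval $I$ around $b$.

For $\lambda>\lambda_*$, now let $a$ minimize $f_\lambda$ outside the interior of $I$. As $\lambda\downarrow\lambda_*$, the positive difference $f_\lambda(a)-f_\lambda(b)$ tends to zero, while $a$ stays bounded and away from $I$. By continuity there is $\epsilon>0$, also tending to zero, with $\min_I(f_\lambda+\epsilon\psi_a)=f_\lambda(a)$. For $\lambda$ near $\lambda_*$, this mixture has one nondegenerate minimizer inside $I$. Outside $I$ its only minimizer is $a$, where its second derivative is at least $\epsilon\psi_a''(a)>0$. ∎

**LEMMA 5.** *Suppose that the criterion is of type III and Assumption A holds. There are a smooth density $\pi>0$, a smooth $\mathcal M$-valued function $\bar m$, and an affine function $r$, all on $[0,1]^2$, and a number $\tau>0$, with the following properties.*

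(a) *The function $t\mapsto\int\pi\rho(\bar m,r+t)$ has exactly two global minimizers, $0$ and $\tau$, with positive second derivative at both.*

(b) *Both one-dimensional marginals of $\pi\{\rho'(\bar m,r+\tau)-\rho'(\bar m,r)\}$ vanish identically.*

**Proof of Lemma 5.** Let $\phi_0=\sum_{j=0}^l\pi_j\rho(y_j,u_j+\cdot)$ be the mixture in Lemma 4, with minimizers $a_0<b_0$. Let term $l$ be the one that vanishes at a minimizer. We let $(a,b,\pi_l)$ vary in a small closed neighborhood of its initial value, at which $(a,b)=(a_0,b_0)$. Define

$$D(y,u)=\rho'(y,u+b)-\rho'(y,u+a).$$

This is positive when $F(u+a)\le y\le F(u+b)$. Initially $\sum_j\pi_jD(y_j,u_j)=0$ and term $l$ is positive. So another term, say term $0$, is negative. For small $\delta$ we thus have $D(y_0,u)\le-c$ when $|u-u_0|\le\delta$, throughout the neighborhood.

Let $K$ be a smooth even density on $[-\delta,\delta]$. We work on the square $[-U,U]^2$, with $r=u_0+v_1+v_2$, and use layers that are symmetric in $(v_1,v_2)$. Call $\int\pi D(y,r)\,dv_2$ the *imbalance* of a layer $[\pi,y]$, and call $\int\pi\rho(y,r+t)\,dv$ its *profile*.

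*Making the imbalance constant.* First take the layers $[\pi_jK(r-u_j)/(2U),y_j]$. Their total profile is

$$\sum_j\pi_j\int K(u-u_j)\left(1-\frac{|u-u_0|}{2U}\right)\rho(y_j,u+t)\,du.$$

Their total imbalance is $O(1/U)$ everywhere. It equals a constant $e_U$ except on two end intervals of bounded length.

Second, add $[K(v_1+v_2)\{\chi(v_1)+\chi(v_2)\},y_0]$. Here $\chi$ is smooth and positive, is at least a large multiple of $1/U$ on the end intervals, and has integral $O(1/U)$. This layer has mass $O(1/U)$ and imbalance at most $-c\chi(v_1)/2$. The total imbalance is now $e_U-\nu(v_1)$, where $\nu$ is smooth and positive and $\int\nu=O(1/U)$.

Third, add

$$\left[\frac{\nu(v_1)\nu(v_2)}{D\{y(r),r\}\int\nu},\ y(r)\right],\qquad y(u)=F\{u+a+(b-a)\iota(u)\}.$$

Here $\iota$ is a fixed smooth function with values in $[0,1]$. Far out in each tail it equals $1$ if $k$ is nonincreasing there, and $0$ otherwise. This layer has positive weight everywhere and imbalance $\nu(v_1)$. The total imbalance is therefore the constant $e_U$.

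*Controlling the profile.* Write the total profile as $\phi=\phi_1+\phi_2$, where $\phi_2$ comes from the third layer. Let $\delta\to0$ and $U\to\infty$. Then $\phi_1$ converges in $C^2$ on compact sets, uniformly in $(a,b,\pi_l)$, to $\phi_0$ with weight $\pi_l$. It is also monotone on each side of a fixed interval.

The function $\phi_2$ is an integral, against a positive measure of mass $O(1/U)$, of the functions

$$f_u(t)=\rho\{y(u),u+t\}/D\{y(u),u\}\ge0.$$

Uniformly in $u\in\mathbb R$, both $f_u$ and $|f_u'|$ are bounded on $[a,b]$, and

$$f_u(t)\ge f_u(e)+f_u'(e)(t-e)-C(t-e)^2,\qquad e\in\{a,b\},\ |t-e|\le b-a.\tag{A.10}$$

For bounded $u$ these claims follow from compactness. In a tail where $k$ is nonincreasing, $\rho''=F'k+(F-y)k'$ shows that $f_u$ is convex on $[2a-b,b]$. There $f_u'(a)=-1$ and $f_u(b)=f_u'(b)=0$, which gives the claims. In a tail where $k$ is nondecreasing, interchange the roles of $a$ and $b$.

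*Restoring the tie.* The continuous map

$$(a,b,\pi_l)\mapsto\{\phi'(a),\ \phi'(b),\ \phi(b)-\phi(a)\}$$

thus converges uniformly to the corresponding map for $\phi_0$. At the initial point the limit vanishes and has a triangular Jacobian. Its diagonal entries are $\phi_0''(a_0)$, $\phi_0''(b_0)$, and $\rho(y_l,u_l+b_0)-\rho(y_l,u_l+a_0)$, all nonzero. By Brouwer's theorem, the map has a zero that converges to the initial point.

At this zero, (A.10) gives $\phi(t)\ge\phi(e)+c(t-e)^2$ on fixed neighborhoods of $e=a,b$. Elsewhere $\phi\ge\phi_1>\phi(a)$, for small $\delta$ and large $U$. The constant imbalance has integral $\phi'(b)-\phi'(a)=0$, so it vanishes.

Fix such $\delta$ and $U$. Merge the layers, rescale the square, normalize the weight, replace $r$ by $r+a$, and put $\tau=b-a$. ∎

**Proof of Theorem 3(iii).** Write $v=(x_1,x_3)$ and $z=x_2$, and use Lemma 5 in the variable $v$. Let $\omega(z)$ be smooth, zero on $[0,1/2]$, and positive on $(1/2,1]$, with $\omega\le3$ and $\int\omega=1$.

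Fix $\lambda_0\ge4$ so large that $\{\lambda_0\varphi>5/4\}$ has measure at least $0.44$. With $C_0$ chosen in Step 5, put

$$\ell=\lceil\log n\rceil,\qquad\bar\lambda=C_0\ell^2,\qquad\epsilon=J^{-s}/\bar\lambda,\qquad h^{2s+1}=\epsilon/\log n.$$

For $\lambda_1,\dots,\lambda_J\in\{0\}\cup[\lambda_0,\bar\lambda]$, define

$$\Delta(z)=\epsilon\Big\{1-\sum_{j=1}^J\lambda_j\varphi(2Jz-j+1)\Big\},\qquad w(x_1)=\frac{w_h(x_1)}{\int\pi\rho\{F(r),r+\tau\}\,dx_3}.$$

Both functions have bounded $C^s$ norm. With $\beta=\|w\|$,

$$\beta^2=o(\epsilon),\qquad\|\Delta\|_\infty=o(\beta),\qquad\beta=o(h^s).\tag{A.11}$$

Our distributions have the two layers

$$[(1-\omega)\pi,\ \bar m],\qquad[(N\omega+\Delta+w)\pi,\ F(r)],$$

where $N$ is a large constant. In Steps 1–4, $c$ and $C$ do not depend on $N$ or $n$. The symbols $O$ and $o$ refer to fixed $N$ and are uniform in the $\lambda_j$.

We have $p\propto\pi\{1+(N-1)\omega+o(1)\}$. Also, $m-F(r)$ equals $\bar m-F(r)$ times a number in $[-3/N,1+o(1)]$. Thus Assumptions B1 and B2 hold for large $\Lambda$. The conditions of Lemma 3 hold with some $M\ge\|r\|_\infty+\tau$ that is independent of $N$ and $B$.

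For additive functions $f(v)$, define

$$A(f)=\int\pi\rho\{F(r),r+f\},\qquad W(f)=\int w\pi\rho\{F(r),r+f\},$$

$$T(f)=\int\pi\{\rho(\bar m,r+f)-\rho(\bar m,r)-\rho'(\bar m,r)f\}.$$

Write $\eta=r+f(v)+g(z)$ with $\int f=0$. Since $\int(1-\omega)=0$ and $\int\pi\rho'(\bar m,r)=0$, we have, up to a constant,

$$R(\eta)=\int H_z\{g(z)+f\}\,dz,\qquad H_z=T+\omega(z)(NA-T)+\Delta(z)A+W.$$

Derivatives below are linear functionals on additive functions of $v$, with the $L_2$ norm. By Lemma 5, $T$ and $T'$ vanish at both constants $0$ and $\tau$. Also $W(0)=W(\tau)=0$ and $\|W'\|\le C\beta$.

Put $\langle t\rangle=\min(|t|,|t-\tau|)$. For bounded $t$, bounded centered $f$, and large $N$, Taylor expansion and (A.1) give

$$\begin{gathered}
c\langle t\rangle^2-C\|f\|^2\le T(t+f)\le C(\langle t\rangle^2+\|f\|^2),\\
\|T'(t+f)\|\le C(\langle t\rangle+\|f\|),\qquad |W(t+f)|\le C\beta(\langle t\rangle+\|f\|),\\
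A(t+f)\asymp t^2+\|f\|^2,\qquad(NA-T)(t+f)\ge cN(t^2+\|f\|^2).
\end{gathered}\tag{A.12}$$

*Step 1: locating the minimizer.* Let $\eta^*=r+f^*+g^*$ minimize $R$ over $\mathcal H'$. For $z\le1/2$, let $\sigma(z)$ be a point of $\{0,\tau\}$ nearest to $g^*(z)$. For $z>1/2$, let $\sigma(z)=0$.

Compare $\eta^*$ with $r+\sigma$, noting that $\Delta=\epsilon>0$ for $z>1/2$. By (A.11) and (A.12),

$$c\|\langle g^*\rangle\|^2+(cN-C)\|f^*\|^2\le C\beta(\|\langle g^*\rangle\|+\|f^*\|).$$

Both norms are therefore $O(\beta)$, and Lemma 3 gives $\|\eta^*\|_\infty\le B$. In particular, for almost every $z$, $g^*(z)$ minimizes $H_z(t+f^*)$ over $|t|\le7B$.

Comparing this minimum with $t=\sigma(z)$ gives $\langle g^*(z)\rangle=O(\beta)$. For $z>1/2$ it also gives $\epsilon g^*(z)^2=O(\beta^2)=o(\epsilon)$. Hence

$$\|f^*\|=O(\beta),\qquad\|g^*-\sigma\|_\infty=O(\beta).\tag{A.13}$$

*Step 2: the target.* Let $\vartheta$ be the measure of $\{\sigma=\tau\}$, and put

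$$i_1(x_1)=\int\pi\rho'\{F(r),r+\tau\}\,dx_3,\qquad j_1(x_1)=\int\pi F'(r)k(r)\,dx_3.$$

Both are bounded away from zero. By (A.13), the stationarity equation for $t=f_1^*(x_1)$ reads

$$\begin{aligned}
0={}&N\int\pi\rho'\{F(r),r+t\}\,dx_3+\vartheta\int\pi\{\rho'(\bar m,r+\tau+t)-\rho'(\bar m,r+t)\}\,dx_3\\
&+w(x_1)\{\vartheta i_1(x_1)+O(|t|)\}+O(\beta).
\end{aligned}$$

The first term has magnitude at least $cN|t|$. The second has magnitude at most $C|t|$, by Lemma 5(b). So $t=O(h^s)$. The same argument applies to $f_3^*$, and therefore $\|f^*\|_\infty=O(h^s)$. Expanding the first term, we obtain, uniformly for almost every $x_1$,

$$|Nj_1f_1^*+\vartheta i_1w|\le C|f_1^*|+o(h^s).\tag{A.14}$$

*Step 3: the set where $\sigma=\tau$.* For $z\le1/2$, $H_z$ depends on $z$ only through the number $\Delta=\Delta(z)$. For any $|\Delta|\le\beta$ and $e\in\{0,\tau\}$, let $t_e$ minimize $(T+\Delta A+W)(t+f^*)$ over $|t-e|\le\tau/2$. As in Step 1, $t_e=e+O(\beta)$. It is unique because the second derivative is positive near $e$.

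Let $\Gamma(\Delta)$ be the minimum for $e=\tau$ minus the minimum for $e=0$. Then $\Gamma(0)=O(\beta^2)$. Evaluating each minimum at the minimizer for another value of $\Delta$ shows that all difference quotients of $\Gamma$ equal $A(\tau)+o(1)$. So $\Gamma$ has a zero $\Delta_0=o(\epsilon)$, and $|\Gamma(\Delta)|\ge c|\Delta-\Delta_0|$.

Let $b\in[3/4,5/4]$ and $\lambda\in\{0\}\cup[\lambda_0,\infty)$. The set $\{u\in[0,1]:|\lambda\varphi(u)-b|\le t\}$ has measure at most $Ct$. For $t\le1/4$ this holds because $|(\log\varphi)'|\ge c$ where $0<\varphi\le3/8$, and for larger $t$ it is trivial. Consequently,

$$\operatorname{Leb}\{z\le1/2:|\Gamma(\Delta(z))|\le t\}\le Ct/\epsilon,\qquad t>0.\tag{A.15}$$

Up to a null set, $\{\sigma=\tau\}=\{\Delta<\Delta_0\}$. If $\varpi$ is the fraction of the $\lambda_j$ that are nonzero, it follows that

$$0.22\,\varpi\le\vartheta\le0.25\,\varpi.\tag{A.16}$$

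*Step 4: identification.* Let $\eta=r+f+g\in\mathcal H$, $u=f-f^*$, and $t=g(z)$. By stationarity, $R(\eta)-R(\eta^*)=\int Q_z\,dz$, where

$$Q_z=H_z(t+f)-H_z\{g^*(z)+f^*\}-H_z'\{g^*(z)+f^*\}[u].$$

Let $e\in\{0,\tau\}$ be nearest to $t$. For $z>1/2$, put $t_0=g^*(z)$. We claim that, unless $z>1/2$ and $e=\tau$,

$$H_z(t+f)-H_z(t_e+f^*)-H_z'(t_e+f^*)[u]\ge\{cN\omega(z)-C\}\|u\|^2.\tag{A.17}$$

Since $t_e$ is stationary, the left side is the first-order Taylor remainder for the increment $\delta+u$, where $\delta=t-t_e$. We have $\|t_e+f^*-e\|_\infty=o(1)$, so moving the base point to $e$ changes this remainder by $o(\delta^2+\|u\|^2)$. The remainder of $\Delta A+W$ is of the same order. What is left is

$$T(e+\delta+u)+\omega(z)(NA-T)(\delta+u).$$

Because $e+\delta=t+O(\beta)$ and $e$ is nearest to $t$, we have $\langle e+\delta\rangle\ge|\delta|/2$. Now (A.12) proves (A.17).

There are three cases.

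1. If $e=\sigma(z)$, then (A.17) bounds $Q_z$ directly.

2. If $z\le1/2$ and $e\ne\sigma(z)$, the derivatives of $H_z$ at $t_0+f^*$ and $t_\tau+f^*$ have norm $O(\beta)$. Hence (A.17) gives
$$Q_z\ge|\Gamma(\Delta(z))|-O(\beta)\|u\|-C\|u\|^2.$$

3. If $z>1/2$ and $e=\tau$, then $t\ge\tau/2$. By (A.12) and (A.13),
$$H_z(t+f)\ge c\epsilon+\{cN\omega(z)-C\}\|u\|^2-O(\beta^2).$$
At $g^*(z)+f^*$, the value of $H_z$ is $O(\beta^2)$ and its derivative is $O(\beta)$. Since $\beta^2=o(\epsilon)$, we again have $Q_z\ge\{cN\omega(z)-C\}\|u\|^2$.

By (A.15), $\int_0^{1/2}\{x-|\Gamma(\Delta(z))|\}_+\,dz\le Cx^2/\epsilon$ for $x\ge0$. Integrating the three cases therefore gives

$$R(\eta)-R(\eta^*)\ge\{cN-C-O(\beta^2/\epsilon)\}\|u\|^2\ge\|\eta_1-\eta_1^*\|^2,$$

for large $N$ and then large $n$. All our distributions thus belong to $\mathcal P$ for a fixed large $\Lambda$. Any minimizer has $u=0$, and then $g=g^*$ almost everywhere, because the local minimizers are unique and $\Gamma(\Delta(z))\ne0$ almost everywhere. By Lemma 1(i), (A.14) extends by continuity to $x_1^0$.

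*Step 5: indistinguishable priors.* Let $a_0,\dots,a_\ell$ be the extremal points of the Chebyshev polynomial $\mathsf T_\ell$, rescaled to $[\lambda_0,\bar\lambda]$. Lagrange interpolation gives $P(0)=\sum_ic_iP(a_i)$ for every polynomial $P$ of degree at most $\ell$. The $c_i$ alternate in sign, so for large $C_0$

$$\sum_ic_i=1,\qquad\sum_i|c_i|=\mathsf T_\ell\!\left(\frac{\bar\lambda+\lambda_0}{\bar\lambda-\lambda_0}\right)\le2.$$

Normalize $\sum_ic_i^+\delta_{a_i}$ and $\delta_0+\sum_ic_i^-\delta_{a_i}$ to probability measures $\nu_1$ and $\nu_0$. Their first $\ell$ moments agree, $\nu_1\{0\}=0$, and $\nu_0\{0\}\ge2/3$.

Draw the $\lambda_j$ independently from one of these measures. By (A.16), $\vartheta\ge0.22$ under $\nu_1$, whereas $\vartheta\le0.1$ with probability tending to one under $\nu_0$. Take $N$ so large that the constant in (A.14) is at most $Nj_1(x_1^0)/10$. Then the value of $-Nj_1f_1^*/(i_1w)$ at $x_1^0$ is at least $1/5-o(1)$ in the first case and at most $1/9+o(1)$ in the second. Since $m_1-f_1^*$ is a fixed function, the two sets of targets are separated by $ch^s$.

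Divide $[0,1/2]$ into the $J$ cells that support the terms of $\Delta$. Because $\int\varphi=0$, neither the cell probabilities nor the normalizing constant depends on the $\lambda_j$. Observations with $z>1/2$ carry no information about them. Conditional on falling in cell $j$, an observation has density $p_j(1+\epsilon\lambda_jV_j)$. Here $p_j$ and $V_j$ do not depend on the parameters, $|V_j|\le C$, and $\int V_jp_j=0$.

Condition on the cell membership of all observations. The cells are then independent under either prior. Suppose cell $j$ contains $n_j$ observations, and expand its likelihood in products of $V_j$. Products over different subsets of observations are orthogonal under $p_j$, and those of degree at most $\ell$ have the same coefficients under both priors. The squared total variation distance for this cell is therefore at most

$$\sum_{i>\ell}\binom{n_j}{i}(C\epsilon\bar\lambda)^{2i}.$$

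We have $E\binom{n_j}{i}\le(Cn/J)^i/i!$ and $n(\epsilon\bar\lambda)^2/J=nJ^{-2s-1}\le1$. The total variation distance between the two mixture distributions of the sample is thus at most

$$J\Big(\sum_{i>\ell}C^i/i!\Big)^{1/2}\to0.$$

No test can distinguish the priors with error probabilities summing to less than $1-o(1)$. Thresholding an estimator midway between the two sets of targets gives such a test. It follows that

$$\mathcal R_n\ge ch^s=c(\epsilon/\log n)^\gamma\asymp n^{-\gamma^2}(\log n)^{-3\gamma}.\qquad∎$$
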